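# A relaxation of the $k$-vertex cut problem with integrality gap linear in $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-vertex cut problem ($k$-VCP) is to delete a cheapest set of vertices from an $n$-vertex graph so that at least $k$ connected components remain. Ciccarelli, Furini, Hojny, and Lübbecke recently gave an extended formulation that needs only $n$ binary variables and whose linear relaxation dominates those of the earlier natural and extended models. We show that its integrality gap grows linearly with $n$ already for $k=3$. We then strengthen it, without adding variables, so that the gap is at most $2(k-1)$ for every graph and all non-negative costs. The analysis is tight up to a factor of two. The proof yields a polynomial-time $2(k-1)$-approximation algorithm on every hereditary graph class on which feasible solutions can be found in polynomial time, including perfect and claw-free graphs. We also give a semidefinite model of polynomial size that dominates the exponential-size relaxation of Ciccarelli et al., and we prove that no cost-independent linear model of polynomial size does so.

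**Key words:** vertex cuts; integer linear programming; integrality gap; approximation algorithms; semidefinite programming

## 1. Introduction

The cost of breaking a network into many pieces is a basic measure of its vulnerability. Exact methods for computing this cost rely on lower bounds from linear programming (LP) relaxations. These relaxations have been compared with each other, both in theory and in experiments. In this paper, we compare them with the optimum, and we construct one whose worst-case ratio to the optimum does not depend on the size of the network.

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. A set $V_0\subseteq V$ is a *$k$-vertex cut* if $G-V_0$ has at least $k$ connected components.

**Definition 1 ($k$-vertex cut problem).** For a graph $G$, costs $c\in\mathbb R_+^V$, and an integer $k\ge2$, the $k$-VCP is to find a $k$-vertex cut of least total cost. We denote this cost by $\operatorname{opt}(G,c,k)$.

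Equivalently, $V\setminus V_0$ must split into $k$ non-empty *clusters* with no edges between them.

For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$, and let $N[S]=S\cup N(S)$. We write $\chi^S$ for the incidence vector of $S$, $a(S)$ for $\sum_{v\in S}a_v$, and $\alpha(S)$ for the largest size of a stable set contained in $S$. One vertex from each cluster gives a stable set of size $k$, and the complement of such a stable set is a $k$-vertex cut. Hence an instance is feasible exactly when $\alpha(V)\ge k$.

The $k$-VCP is NP-hard for each fixed $k\ge3$ (Cornaz et al. 2019). Marx (2006) and Berger et al. (2014) study its parameterized complexity and its budgeted variant. For fixed $k$, one can enumerate $k$ terminals and round the node multiway cut LP of Garg et al. (2004), which gives the ratio $2-2/k$. This requires up to $\binom nk$ subproblems, so it is not polynomial when $k$ is part of the input. On split graphs, the problem is essentially the minimum $k$-union problem studied by Chlamtáč et al. (2017).

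### 1.1. ILP models for the $k$-VCP from the literature

We recall the integer linear programming (ILP) models that serve as our points of comparison. Throughout, $x_v=1$ means that vertex $v$ is deleted.

#### 1.1.1. The natural ILP model

Furini et al. (2020) minimize $c^\top x$ over binary $x$ subject to
$$\sum_{v\in V}(\deg_F(v)-1)\,x_v\ge\gamma_F:=k-n+|E(F)|$$
for all spanning forests $F$ of $G$. They strengthen this model by down-lifting its coefficients. If $F$ has no isolated vertex and $\gamma_F\ge1$, capping the coefficients at the right-hand side gives
$$\sum_{v\in V}\min\{\gamma_F,\deg_F(v)-1\}\,x_v\ge\gamma_F. \tag{1}$$

#### 1.1.2. The extended ILP models

Let $\mathscr S$ be the family of non-empty subsets of $V$. Cornaz et al. (2019) use one binary variable $\lambda_S$ for each possible cluster $S\in\mathscr S$. Ciccarelli et al. (2026) combine these variables with $x$. Writing
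$$\Lambda(U):=\sum_{S\in\mathscr S:\ S\cap U\ne\emptyset}\lambda_S,$$
their model $\mathrm{ILP}_{\mathrm{E2}}$ minimizes $c^\top x$ over $x\in\{0,1\}^V$ and $\lambda\ge0$ subject to
$$\sum_{S\in\mathscr S}\lambda_S=k, \tag{2a}$$
$$\Lambda(\{v\})+x_v=1,\qquad v\in V, \tag{2b}$$
$$\Lambda(C)\le1,\qquad C\text{ a clique of }G. \tag{2c}$$
Single vertices count as cliques, so (2) implies $0\le x\le1$. We denote the LP relaxation by $\mathrm{LP}_{\mathrm{E2}}$ and its value by $\zeta_{\mathrm{E2}}(G,c,k)$. Arguments are omitted when they are clear.

Ciccarelli et al. prove that the model is correct although $\lambda$ is continuous (their Theorem 1). They also prove that $\zeta_{\mathrm{E2}}$ is at least the LP bounds of the natural model without down-lifting and of the model of Cornaz et al. (their Theorem 3). They show that separating (2c) is NP-hard. Their algorithm additionally uses the *connectivity cut*, which for connected $G$ requires $c^\top x$ to be at least the minimum cost of a $2$-vertex cut.

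### 1.2. Paper outline and contributions

Section 2 contains the main result. We introduce a model that retains both properties of $\mathrm{ILP}_{\mathrm{E2}}$ and has integrality gap at most $2(k-1)$. In contrast, no function of $k$ bounds the gap of $\mathrm{LP}_{\mathrm{E2}}$, even after adding (1) and the connectivity cut. Section 3 derives an approximation algorithm for the case that $k$ is part of the input. Section 4 shows that $\mathrm{LP}_{\mathrm{E2}}$ can also be dominated in polynomial size, with a semidefinite model but not with a linear one. Section 5 lists open questions.

## 2. A new extended ILP model for the $k$-VCP

From now on, we assume that the instance is feasible. Our starting point is that a set $U$ with $\alpha(U)\le k-1$ cannot meet all $k$ clusters. Every solution therefore deletes the whole neighborhood of some set that avoids $U$. For such $U$ and $a\in\mathbb R_+^V$, let
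$$\kappa_a(U):=\min\{a(N(S)) : S\in\mathscr S,\ S\cap U=\emptyset\}.$$
This is well defined, since feasibility gives $U\neq V$.

The model $\mathrm{ILP}_{\mathrm{E3}}$ minimizes $c^\top x$ over $x\in\{0,1\}^V$ and $\lambda\ge0$, subject to (2) and the *boundary inequalities*
$$a^\top x\ge\kappa_a(U),\qquad a\in\mathbb R_+^V,\quad U\subseteq V,\quad \alpha(U)\le k-1. \tag{3}$$
For fixed $U$, these inequalities describe the polyhedron
$$\operatorname{conv}\{\chi^{N(S)}:S\in\mathscr S,\ S\cap U=\emptyset\}+\mathbb R_+^V.$$
Thus finitely many of them suffice, and they do not depend on $c$. Since they do not involve $\lambda$, they leave the pricing problem of column generation unchanged. Let $\zeta_{\mathrm{E3}}$ be the value of the LP relaxation $\mathrm{LP}_{\mathrm{E3}}$.

**Theorem 1.** *Let $G$ be a graph, let $c\in\mathbb R_+^V$, and let $k\ge2$ be such that the $k$-VCP is feasible. Then $\mathrm{ILP}_{\mathrm{E3}}$, in which only $x$ is required to be integral, is a correct model of the $k$-VCP, and*
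$$\zeta_{\mathrm{E2}}(G,c,k)\ \le\ \zeta_{\mathrm{E3}}(G,c,k)\ \le\ \operatorname{opt}(G,c,k)\ \le\ 2(k-1)\,\zeta_{\mathrm{E3}}(G,c,k).$$

We first prove correctness, then bound the gap, and finally compare the relaxations on explicit instances.

### 2.1. Partially relaxing integrality in $\mathrm{ILP}_{\mathrm{E3}}$

**Lemma 1.** *Let $(x,\lambda)$ be feasible for $\mathrm{LP}_{\mathrm{E2}}$ and let $\{u,v\}\in E$. Then the sets that contain $u$ but not $v$ have total $\lambda$-weight at most $x_v$.*

*Proof.* This weight equals $\Lambda(\{u,v\})-\Lambda(\{v\})$. By (2b) and (2c), it is at most $1-(1-x_v)$. ∎

The second half of the next statement is due to Ciccarelli et al. (2026). We include a direct proof.

**Proposition 1.** *The incidence vector of every $k$-vertex cut extends to a feasible solution of $\mathrm{ILP}_{\mathrm{E3}}$. Conversely, if $x=\chi^{V_0}$ and $\lambda\ge0$ satisfy (2), then $V_0$ is a $k$-vertex cut.*

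*Proof.* Let $V_0$ be a $k$-vertex cut with clusters $V_1,\dots,V_k$. Setting $\lambda_{V_i}=1$ for $i=1,\dots,k$, and $\lambda_S=0$ otherwise, satisfies (2). If $\alpha(U)\le k-1$, then some cluster $V_i$ avoids $U$. As $N(V_i)\subseteq V_0$, we get $a(V_0)\ge a(N(V_i))\ge\kappa_a(U)$ for every $a\ge0$.

For the converse, let $\lambda_S>0$. By (2b), $S$ avoids $V_0$. By Lemma 1, $N(S)\subseteq V_0$. Hence $S$ is a non-empty union of components of $G-V_0$. If $U$ consists of one vertex from each component, then
$$k=\Lambda(U)\le\sum_{u\in U}\Lambda(\{u\})=|U|.\qquad ∎$$

### 2.2. Bounding the integrality gap

We describe a procedure that takes any $x\in\mathbb R_+^V$ and returns either a cheap $k$-vertex cut or a violated inequality.

#### 2.2.1. The rounding procedure

Call a vertex $v$ *heavy* if $x_v\ge\frac1{2(k-1)}$, and *light* otherwise. Let $H$ be the set of heavy vertices. We can afford to delete all of them, so we treat them as free. Define
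$$\hat c_v=\begin{cases}0,&v\in H,\\ c_v,&v\notin H,\end{cases}\qquad\qquad \beta=2\,\hat c^\top x.$$
Fix a number $\beta'>\beta$ such that $\hat c(W)>\beta$ implies $\hat c(W)\ge\beta'$ for all $W\subseteq V$. For integral costs, we take $\beta'=\lfloor\beta\rfloor+1$.

For $T\subseteq V$ and $v\in V$, let
$$d_T(v):=\min\{\hat c(N(S)) : v\in S\subseteq V,\ N[S]\cap T=\emptyset\}. \tag{4}$$
This value is $+\infty$ for $v\in N[T]$. Choosing $S=V$ shows that $d_\emptyset(v)=0$. In all other cases, $d_T(v)$ is the least $\hat c$-cost of a subset of $V\setminus(T\cup\{v\})$ that separates $v$ from $T$, so it is found by one minimum cut computation.

**Algorithm 1.**

1. Set $T=\emptyset$. While $|T|<k$ and some light vertex $t$ has $d_T(t)\le\beta$, record a minimizer $S_t$ of (4) for $d_T(t)$ and add $t$ to $T$.
2. Let $Q=\{v\in V:d_T(v)\le\beta\}$. Search for a stable set $R\subseteq Q$ with $|R|=k-|T|$. If $|T|=k$, take $R=\emptyset$.
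3. If $R$ exists, record a minimizer $S_r$ of (4) for $d_T(r)$ for each $r\in R$, and return
$$V_0=\Big(H\cup\bigcup_{z\in T\cup R}N(S_z)\Big)\setminus(T\cup R).$$
4. Otherwise, return the inequality $a^\top x\ge1$, where $a=\chi^T+\hat c/\beta'$.

Combining cuts that each isolate one terminal is a classical idea (Dahlhaus et al. 1994). Here the terminals are not given in advance, and a terminal may belong to a cut recorded before it was chosen. Step 3 restores such vertices, so we must check that doing so does not reconnect two terminals.

#### 2.2.2. Analysis of the procedure

**Lemma 2.** *If Algorithm 1 stops in Step 3, then $V_0$ is a $k$-vertex cut with $c(V_0)\le2(k-1)\,c^\top x$.*

*Proof.* Since $Q\cap T=\emptyset$, we have $|T\cup R|=k$. We show that these $k$ vertices lie in different components of $G-V_0$.

First let $r\in R$. Then $|T|<k$, so the stopping rule of Step 1 gives $Q\subseteq H$. The set $S_r$ certifies $d_T(v)\le\beta$ for every $v\in S_r$. Hence $S_r\subseteq Q\subseteq H$, and all neighbors of $r$ lie in $H\cup N(S_r)$. None of them lies in $T$, because $N[S_r]\cap T=\emptyset$. None lies in $R$, because $R$ is stable. Thus $r$ is isolated in $G-V_0$.

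Next, let $t_1,\dots,t_p$ be the vertices of $T$ in the order in which they were chosen, and let $D_i$ be the component of $G-V_0$ containing $t_i$. By construction,
$$t_j\notin N[S_{t_i}]\qquad\text{whenever }j<i. \tag{5}$$
We prove $D_i\subseteq S_{t_i}$ by downward induction on $i$.

Suppose that $D_i\not\subseteq S_{t_i}$. Since $D_i$ is connected and contains $t_i\in S_{t_i}$, it contains a vertex $z\in N(S_{t_i})$. As $z\notin V_0$, we have $z\in T\cup R$. The vertex $z$ differs from $t_i$, so it is not isolated and does not belong to $R$. By (5), $z=t_j$ for some $j>i$. This is impossible for $i=p$. For $i<p$, the induction hypothesis gives $t_i\in D_j\subseteq S_{t_j}$, which contradicts (5).

Therefore $D_i\subseteq S_{t_i}$ for all $i$. By (5), the components $D_1,\dots,D_p$ are distinct. Together with the isolated vertices in $R$, they give $k$ components.

It remains to bound the cost. If there is no light vertex, then $\hat c=0$. Otherwise $T\ne\emptyset$, and $\hat c(N(S_{t_1}))=d_\emptyset(t_1)=0$. Every other recorded set $S_z$ has $\hat c(N(S_z))\le\beta$. In both cases,
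$$c(V_0)\le c(H)+(k-1)\beta\le2(k-1)\sum_{v\in H}c_vx_v+2(k-1)\sum_{v\notin H}c_vx_v.\qquad ∎$$

**Lemma 3.** *If Algorithm 1 stops in Step 4, then $U=T\cup Q$ satisfies $\alpha(U)\le k-1$, and $a^\top x<1\le\kappa_a(U)$.*

*Proof.* The search in Step 2 failed, so $|T|\le k-1$ and $\alpha(Q)\le k-|T|-1$. Hence $\alpha(U)\le|T|+\alpha(Q)\le k-1$.

Let $S\in\mathscr S$ avoid $U$. If $N(S)$ meets $T$, then $a(N(S))\ge1$. Otherwise $N[S]\cap T=\emptyset$. In this case $\hat c(N(S))\le\beta$ would imply $S\subseteq Q$, which is false. Thus $\hat c(N(S))\ge\beta'$, and again $a(N(S))\ge1$. This proves $\kappa_a(U)\ge1$.

Finally, $T$ consists of at most $k-1$ light vertices, so
$$a^\top x=x(T)+\frac{\beta}{2\beta'}<\frac12+\frac12=1.\qquad ∎$$

**Corollary 1.** *If $x\in\mathbb R_+^V$ satisfies (3), then $\operatorname{opt}\le2(k-1)\,c^\top x$.*

*Proof.* By Lemma 3, Algorithm 1 cannot stop in Step 4. Hence Lemma 2 applies. ∎

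#### 2.2.3. Proof of Theorem 1

Proposition 1 gives correctness and $\zeta_{\mathrm{E3}}\le\operatorname{opt}$. Every constraint of $\mathrm{LP}_{\mathrm{E2}}$ belongs to $\mathrm{LP}_{\mathrm{E3}}$, so $\zeta_{\mathrm{E2}}\le\zeta_{\mathrm{E3}}$. The last inequality is Corollary 1, applied to an optimal solution of $\mathrm{LP}_{\mathrm{E3}}$. ∎

### 2.3. Strength of the LP relaxations

We now show that the gain over $\mathrm{LP}_{\mathrm{E2}}$ is unbounded, and that the factor in Theorem 1 has the right order.

**Theorem 2.** *Fix $k\ge3$ and let $q\ge k$ be an integer. Each of the following holds for some feasible instance on a connected split graph with unit costs.*

*(a) We have $n=2q+1$ and $\zeta_{\mathrm{E3}}=\operatorname{opt}=q$, whereas $\mathrm{LP}_{\mathrm{E2}}$ with the connectivity cut has value at most $k-1$.*

*(b) We have $\operatorname{opt}\ge q$, and hence $\zeta_{\mathrm{E3}}\ge q/(2k-2)$, whereas $\mathrm{LP}_{\mathrm{E2}}$ with the connectivity cut and all inequalities (1) has value at most $2$.*

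*(c) For prime $q$, we have $\operatorname{opt}/\zeta_{\mathrm{E3}}\ge k-1-o(1)$ as $q\to\infty$.*

All three parts use the same kind of fractional solution.

**Lemma 4.** *Let $V$ be partitioned into a non-empty clique $K$ and a stable set $I$ with $|I|\ge k$. If $\frac{k-1}{|I|-1}\le\theta\le1$, then $x=\theta\chi^K$ extends to a feasible solution of $\mathrm{LP}_{\mathrm{E2}}$.*

*Proof.* Let $\mu=\frac{k-1}{|I|-1}$. Set $\lambda_V=1-\theta$, $\lambda_I=\theta-\mu$, and $\lambda_{\{i\}}=\mu$ for $i\in I$. The total weight is $1+(|I|-1)\mu=k$. Vertices of $K$ are covered with weight $1-\theta$ and vertices of $I$ with weight $1$, which is (2b). A clique contains at most one vertex of $I$, which gives (2c). ∎

*Proof of Theorem 2.* (a) Let $|K|=q$. Let $I$ consist of $q$ vertices adjacent to all of $K$, and one vertex $z$ with a single neighbor in $K$. Lemma 4 with $\theta=(k-1)/q$ gives a solution of cost $k-1$. It satisfies the connectivity cut, because the graph has vertex connectivity $1$.

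The set $U=K\cup\{z\}$ has $\alpha(U)=2\le k-1$, and every non-empty set avoiding $U$ has neighborhood $K$. So (3) gives $\zeta_{\mathrm{E3}}\ge q$. Since $K$ is a $k$-vertex cut, $\operatorname{opt}\le q$.

(b) Let $|K|=2q$. For each $q$-element subset $A\subseteq K$, let $I$ contain $kq$ vertices with neighborhood $A$. Add to $I$ a pendant vertex $z$ as in (a).

If fewer than $q$ vertices are deleted, every remaining vertex of $I\setminus\{z\}$ keeps a neighbor in $K$. At most two components remain, so $\operatorname{opt}\ge q$.

By Lemma 4, $x=\chi^K/q$ extends to a solution of $\mathrm{LP}_{\mathrm{E2}}$. It has cost $2$ and satisfies the connectivity cut. Now let $F$ be a spanning forest without isolated vertices and with $\gamma_F\geq1$. Each $q$-element set $A\subseteq K$ is incident to at least $kq$ edges of $F$, so it contains a vertex of $F$-degree at least $k$. Consequently, at least $q+1$ vertices of $K$ have $F$-degree at least $k$. As $\gamma_F\le k-1$, each of them has coefficient $\gamma_F$ in (1). All other coefficients are non-negative, so $x$ satisfies (1).

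(c) Let $K$ and $I$ be the points and the lines of a projective plane of order $q$. Make $K$ a clique and join each line to its points. Both sets have $m=q^2+q+1$ elements. Lemma 4 applies with $\theta=(q+1)/(m-k+1)$.

A set $U$ with $\alpha(U)\le k-1$ contains at most $k-1$ lines. Average the vectors $\chi^{N(\{i\})}$ over $m-k+1$ lines $i\notin U$. Each point lies on $q+1$ lines, so this average is at most $\theta\chi^K$ in every coordinate. Hence $\theta\chi^K$ satisfies (3), and $\zeta_{\mathrm{E3}}\le\theta m=(1+o(1))q$.

After deleting a $k$-vertex cut, at most one component meets $K$. At least $k-1$ components are therefore single lines, all of whose points have been deleted. Two lines share exactly one point, so $\operatorname{opt}\ge(k-1)(q+1)-\binom{k-1}2$. ∎

## 3. An approximation algorithm based on the new formulation

Algorithm 1 is not an exact separation routine, since it may round a point that violates (3). It is nevertheless sufficient for the round-or-cut method of Carr et al. (2000).

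A *stable set oracle* for $G$ receives $Q\subseteq V$ and an integer $j$. It returns a stable subset of $Q$ of size $j$, or reports that none exists.

**Theorem 3.** *Given $G$, non-negative rational costs, $k\ge2$, and a stable set oracle for $G$, one can in oracle-polynomial time either detect infeasibility or find a $k$-vertex cut of cost at most $2(k-1)\operatorname{opt}$. The degree of the polynomial does not depend on $k$.*

*Proof.* Scale $c$ to be integral. One oracle call decides feasibility and, in the feasible case, provides a $k$-vertex cut. A run of Algorithm 1 takes $O(kn)$ minimum cut computations and one oracle call.

Let $\mathcal A$ be the set of inequalities that Step 4 can return on inputs $x\in[0,1]^V$. Since $\beta'$ is an integer between $1$ and $2c(V)+1$, the set $\mathcal A$ is finite and its members have polynomial encoding length. For an integer $B$ with $0\le B\le c(V)$, let
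$$P_B=\{x\in[0,1]^V : c^\top x\le B,\ x\text{ satisfies }\mathcal A\}.$$
By Lemma 3 and Proposition 1, $P_B$ is non-empty whenever $B\ge\operatorname{opt}$.

Consider a polyhedron whose defining inequalities have a known bound on their encoding length. Given a separation oracle, the ellipsoid method finds a point in it or proves it empty in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.1).

Run this method on $P_B$. Answer a query with a violated bound or budget constraint if there is one, and otherwise call Algorithm 1. If Algorithm 1 returns an inequality, pass it on. If it returns a vertex cut, stop. If the method outputs a point of $P_B$, apply Algorithm 1 to that point. It must then return a vertex cut, since the point satisfies $\mathcal A$.

Every answer passed on is a correct separation answer for $P_B$. So in polynomial time we either learn that $B<\operatorname{opt}$ or, by Lemma 2, obtain a $k$-vertex cut of cost at most $2(k-1)B$.

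Now use bisection, starting from $B^-=-1$ and $B^+=c(V)$. Maintain the inequality $B^-<\operatorname{opt}$ and a cut of cost at most $2(k-1)B^+$. Once $B^+=B^-+1$, integrality gives $B^+\le\operatorname{opt}$. ∎

The oracle is needed, since even deciding feasibility is a stable set problem. This gives a dichotomy for hereditary classes, that is, classes closed under taking induced subgraphs.

**Corollary 2.** *For a hereditary graph class, with $k$ part of the input, the following are equivalent:*

*(i) a $k$-vertex cut can be found in polynomial time whenever one exists;*

*(ii) a maximum stable set can be found in polynomial time;*

*(iii) the $k$-VCP has a polynomial-time $2(k-1)$-approximation algorithm.*

*Proof.* Given (i), run the algorithm for each $k\le n$ up to its time bound. Take the largest $k$ for which it returns a $k$-vertex cut, and pick one vertex from each remaining component. If no $k\geq2$ succeeds, pick any single vertex. This proves (ii). Given (ii), heredity provides a stable set oracle, so Theorem 3 yields (iii). Finally, (iii) implies (i). ∎

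In particular, (iii) holds for perfect graphs (Grötschel et al. 1988, Chapter 9) and for claw-free graphs (Minty 1980).

## 4. A compact semidefinite model

Both extended models have exponentially many variables and constraints. We now dominate $\mathrm{LP}_{\mathrm{E2}}$ with a model of polynomial size.

Following the representatives approach of Campêlo et al. (2004), let $y_{rv}$ indicate that $v$ lies in the cluster represented by vertex $r$. Let $w_{rv}$ indicate that this cluster meets the closed neighborhood $N[v]$. The model $\mathrm{SDP}_{\mathrm R}$ minimizes $c^\top x$ over $x\in\{0,1\}^V$, real $y$ and $w$, and vectors $b_0$ and $b_{rv}$ for $r,v\in V$, subject to
$$\sum_{r\in V}y_{rr}=k,\qquad \sum_{r\in V}y_{rv}+x_v=1\quad(v\in V),\qquad y_{rv}\le y_{rr}\quad(r,v\in V), \tag{6a}$$
$$y_{ru}\le w_{rv}\quad(r,v\in V,\ u\in N[v]),\qquad \sum_{r\in V}w_{rv}\le1+(k-1)x_v\quad(v\in V), \tag{6b}$$
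$$\|b_0\|^2=1,\qquad \langle b_0,b_{rv}\rangle=\|b_{rv}\|^2=y_{rv}\quad(r,v\in V), \tag{6c}$$
$$\langle b_{ru},b_{sv}\rangle=0\quad(r\ne s,\ u\in N[v]). \tag{6d}$$

In terms of the Gram matrix of the vectors, this is a linear system with one positive semidefinite matrix of order $n^2+1$. Constraints (6c) and (6d) describe the theta body of a conflict graph on $V\times V$ (Lovász 1979, Lovász and Schrijver 1991). The second part of (6b) resembles a neighborhood inequality of Furini et al. (2020), with $k$ in place of the degree of $v$. Let $\zeta_{\mathrm R}$ be the optimal value when $x$ is continuous.

**Theorem 4.** *For every feasible instance, $\mathrm{SDP}_{\mathrm R}$ is a correct model of the $k$-VCP, and $\zeta_{\mathrm{E2}}\le\zeta_{\mathrm R}\le\operatorname{opt}$. If $G$ is perfect, then $\operatorname{opt}\le2k(k-1)\,\zeta_{\mathrm R}$.*

Split graphs are perfect. For fixed $k\ge3$, the instances of Theorem 2(a) therefore have $\zeta_{\mathrm R}=\Omega(n)$ and $\zeta_{\mathrm{E2}}\le k-1$. The proof of Theorem 4 rests on two lemmas.

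**Lemma 5.** *For every solution of (6), there is a vector $\lambda\ge0$ such that $(x,\lambda)$ satisfies (2) and*
$$\Lambda(N[v])\le1+(k-1)x_v,\qquad v\in V. \tag{7}$$

*Proof.* For $r\in V$ and $0<\tau\le y_{rr}$, let $S(r,\tau)=\{v:y_{rv}\ge\tau\}$. This set contains $r$. Define $\lambda_S$ as the sum, over all $r$, of the length of $\{\tau\in(0,y_{rr}]:S(r,\tau)=S\}$. Since $0\le y_{rv}\le y_{rr}$, every non-empty $U\subseteq V$ satisfies
$$\Lambda(U)=\sum_{r\in V}\max_{u\in U}y_{ru}.$$
Taking $U=V$, $U=\{v\}$, and $U=N[v]$ gives (2a), (2b), and (7), respectively.

Let $C$ be a non-empty clique. For each $r$, choose $u(r)\in C$ maximizing $y_{ru}$. By (6d), the vectors $b_{r,u(r)}$ are pairwise orthogonal. Bessel's inequality and (6c) give
$$\Lambda(C)=\sum_{r:\ b_{r,u(r)}\ne0}\frac{\langle b_0,b_{r,u(r)}\rangle^2}{\|b_{r,u(r)}\|^2}\le\|b_0\|^2=1.\qquad ∎$$

**Lemma 6.** *Let $G$ be perfect, and let $(x,\lambda)$ be a feasible solution of $\mathrm{LP}_{\mathrm{E2}}$ that satisfies (7). Then $kx$ satisfies (3).*

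*Proof.* By (2b) and (7), each vertex $v$ satisfies
$$\sum_{S:\ v\in N(S)}\lambda_S=\Lambda(N[v])-\Lambda(\{v\})\le kx_v.$$
Let $\alpha(U)\le k-1$. In a perfect graph, $U$ can be covered by $\alpha(U)$ cliques (Lovász 1972), so (2c) gives $\Lambda(U)\le k-1$. By (2a), the sets avoiding $U$ have total weight at least $1$. For every $a\ge0$, it follows that
$$\kappa_a(U)\le\sum_{S\in\mathscr S}\lambda_S\,a(N(S))\le k\,a^\top x.\qquad ∎$$

*Proof of Theorem 4.* Given a $k$-vertex cut, choose $k$ clusters and one representative in each. Give $y$ and $w$ their intended binary values, take a unit vector $b_0$, and set $b_{rv}=y_{rv}b_0$. The set $N[v]$ meets one cluster if $x_v=0$, and at most $k$ clusters if $x_v=1$. This gives (6b), and the other constraints are immediate. Hence $\zeta_{\mathrm R}\le\operatorname{opt}$.

Conversely, Lemma 5 and Proposition 1 show that every feasible binary $x$ defines a $k$-vertex cut. Lemma 5 also gives $\zeta_{\mathrm{E2}}\le\zeta_{\mathrm R}$. If $G$ is perfect, Lemmas 5 and 6 allow us to apply Corollary 1 to $kx$, for any solution of the relaxation. ∎

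Lemma 6 and Corollary 1 also show that adding just the $n$ inequalities (7) to $\mathrm{LP}_{\mathrm{E2}}$ bounds its gap by $2k(k-1)$ on perfect graphs.

On general graphs, the semidefinite constraint cannot be replaced by polynomially many linear ones.

**Proposition 2.** *For infinitely many $n$, there are an $n$-vertex graph $G$ and a feasible $k$ with the following property. Let $P\subseteq\mathbb R^V$ be the projection of a polyhedron described by $m$ inequalities. Suppose that $P$ contains the incidence vectors of all $k$-vertex cuts, and that $c^\top x\ge\zeta_{\mathrm{E2}}(G,c,k)$ for all $x\in P$ and all $c\ge0$. Then $m\ge2^{\tilde\Omega(\log^2n)}$, where $\tilde\Omega$ hides powers of $\log\log n$.*

The proof is given in Appendix A.

## 5. Conclusions

The boundary inequalities reduce the worst-case integrality gap of the extended model from unbounded to a value between $k-1$ and $2(k-1)$, for each $k\ge3$. They require no new variables and no change to the pricing problem. Their analysis also shows that, on hereditary classes, the stable set problem is the only obstacle to approximating the $k$-VCP within $O(k)$.

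It remains open what the exact worst-case gap of $\mathrm{LP}_{\mathrm{E3}}$ is. We also do not know whether a polynomial-size model achieves gap $O(k)$ on perfect graphs, or whether a ratio $o(k)$ is attainable on them in polynomial time. Our results are theoretical, and we have not tested Algorithm 1 as a source of cuts and primal solutions within branch-and-price.

## Appendix A. Deferred proofs

*Proof of Proposition 2.* We combine the factorization argument of Yannakakis (1991) with the following result of Balodis et al. (2021, Corollary 3). For a graph $F$, consider the matrix with entries $1-|C\cap I|$, whose rows are the cliques $C$ of $F$ and whose columns are its stable sets $I$. For infinitely many $p$, there is a $p$-vertex graph $F$ for which covering the $1$-entries of this matrix requires $2^{\tilde\Omega(\log^2p)}$ all-ones submatrices.

Add $p$ isolated vertices to such a graph $F$, and call the resulting vertex set $W$. For each $v\in W$, add a vertex $v'$ adjacent to $v$. Finally, add a vertex $z$ adjacent to all the vertices $v'$. This defines $G$, with $n=4p+1$. Let $k=p+1$.

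We claim that, for every clique $C$ of $F$, all solutions of $\mathrm{LP}_{\mathrm{E2}}$ satisfy
$$2p\,x_z+\sum_{v\in W\setminus C}x_{v'}\ge p-1. \tag{8}$$
By (2a) and (2c), the sets avoiding $C\cup\{z\}$ have total weight at least $k-2=p-1$. Each such set contains some $v'$ but not $z$, or contains some $v\in W\setminus C$ but not $v'$. Summing the corresponding bounds from Lemma 1 gives (8). Its coefficients are non-negative, so by hypothesis (8) is valid for $P$.

Let $I$ be a stable set of $F$. Extend it with added isolated vertices to a stable set $I'\subseteq W$ of size $p$. Deleting
$$V_I=(W\setminus I')\cup\{v':v\in I'\}$$
leaves $p$ isolated vertices and the component of $z$. So $V_I$ is a $k$-vertex cut. The slack of (8) at $\chi^{V_I}$ is
$$|I'\setminus C|-(p-1)=1-|C\cap I|.$$

Fix a preimage of each $\chi^{V_I}$ in the polyhedron that projects onto $P$. By Farkas' lemma, the slack of (8) on this polyhedron is a non-negative combination of the constant $1$ and the slacks of the $m$ defining inequalities. The multipliers depend only on $C$. Evaluating at the chosen preimages writes the matrix $(1-|C\cap I|)$ as a sum of $m+1$ non-negative matrices of rank at most one. Their supports are all-ones submatrices that cover its $1$-entries. Hence $m+1\ge2^{\tilde\Omega(\log^2p)}$. ∎

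## References

Balodis K, Ben-David S, Göös M, Jain S, Kothari R (2021) Unambiguous DNFs and Alon–Saks–Seymour. *Proc. FOCS 2021*. arXiv:2102.08348.

Berger A, Grigoriev A, van der Zwaan R (2014) Complexity and approximability of the $k$-way vertex cut. *Networks* 63:170–178.

Campêlo M, Corrêa R, Frota Y (2004) Cliques, holes and the vertex coloring polytope. *Information Processing Letters* 89:159–164.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA 2000*.

Chlamtáč E, Dinitz M, Makarychev Y (2017) Minimizing the union: Tight approximations for small set bipartite vertex expansion. *Proc. SODA 2017*.

Ciccarelli F, Furini F, Hojny C, Lübbecke M (2026) Branch-and-price strikes back for the $k$-vertex cut problem. arXiv:2602.04984.

Cornaz D, Furini F, Lacroix M, Malaguti E, Mahjoub AR, Martin S (2019) The vertex $k$-cut problem. *Discrete Optimization* 31:8–28.

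Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M (1994) The complexity of multiterminal cuts. *SIAM Journal on Computing* 23:864–894.

Furini F, Ljubić I, Malaguti E, Paronuzzi P (2020) On integer and bilevel formulations for the $k$-vertex cut problem. *Mathematical Programming Computation* 12:133–164.

Garg N, Vazirani VV, Yannakakis M (2004) Multiway cuts in node weighted graphs. *Journal of Algorithms* 50:49–61.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Lovász L (1972) Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* 2:253–267.

Lovász L (1979) On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25:1–7.

Lovász L, Schrijver A (1991) Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization* 1:166–190.

Marx D (2006) Parameterized graph separation problems. *Theoretical Computer Science* 351:394–406.

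Minty GJ (1980) On maximal independent sets of vertices in claw-free graphs. *Journal of Combinatorial Theory, Series B* 28:284–304.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43:441–466.
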